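# Global Optimality of Policy Gradients under Filtered Feedback Characterizes Softmax Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A routed team of agents learns from the reward of the one proposal that its router deploys. Many training signals are known to follow the gradient of the team's expected reward. Does following that gradient lead to the best team? Cooperative learning in general promises only an equilibrium. We prove that under routing the answer is decided by the router. With softmax routers, unregularized stochastic policy gradient on tabular policies converges almost surely to the globally optimal value. This holds for any number of agents and layers, any rewards, any initialization, and any bounded unbiased signal. No other router that ignores authorship and gives every proposal positive probability has this property. The positive result rests on a new inequality: the team's distance from optimality is at most $\kappa^2$ times the sum of the agents' unilateral gains, where $\kappa$ is the largest ratio of router weights between two outputs of one agent. The constant does not depend on the number of agents or outputs, and it is sharp up to a factor of four. We also classify the trap-free routers that may read authorship. Finally, mixing a softmax router with any amount of uniform exploration can create deep traps, which one bounded reweighting removes.

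## 1 Introduction

In a routed LLM system, $K$ agents answer the same prompt and a router chooses which answer to deploy. The other answers are never graded. Ben-Gal and Tong [1] call this *filtered feedback* and ask how each agent should learn from it. They show that rewarding only the selected agent is biased. They then construct a family of *gradient-correct* signals, whose expected update is the gradient of the system's reward, and compare their noise.

This leaves open where the gradient leads. A team can reach a state in which every single agent loses by changing, although two agents would gain by changing together. We call such a state a *trap*. All gradient-correct signals have the same expected update, so a trap attracts all of them, however quiet they are.

Routing appears to invite traps. If two agents both write persuasive wrong answers, neither gains much by stepping aside, because the other takes its place. We show that softmax routing nevertheless never creates a trap, and that this property singles it out. Our contributions are:

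1. **A dichotomy.** Under softmax routing, gradient-correct training reaches the global optimum almost surely. Under every other anonymous router, it can fail with probability arbitrarily close to one (Theorem 1).
2. **Rates.** Under softmax routing, the unilateral gains bound the optimality gap, with a nearly sharp constant (Theorem 2). Guarantees for training one agent therefore become global guarantees for the team (Corollary 1).
3. **Classification.** Softmax is the only anonymous router without traps (Theorem 3). Among all routers, those without traps are the stationary laws of certain Markov chains on the agents (Theorem 4). A symmetric router far from softmax has deep traps (Proposition 1).
4. **Exploration.** The router of [1], softmax mixed with uniform exploration, can have traps that cost almost the whole reward. A signal that is slightly biased for this router avoids them (Proposition 2).

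**Roadmap.** Section 3 gives the model and an example. Section 4 states the dichotomy. Sections 5 and 6 develop its positive and negative halves. Proofs are in the appendix.

## 2 Related Work

**Policy gradients in teams.** For one agent, gradient domination yields global optimality [2, 3, 4], and the stochastic gradient bandit converges almost surely to an optimal arm [5]. For potential games, which include teams, the corresponding guarantees concern Nash equilibria [6, 7]. Zhang et al. [7] identify the obstacle: gradient domination controls the Nash gap, and a zero Nash gap does not imply optimality. Suboptimal attractors do occur [8]. Submodular team objectives admit an analysis through approximate submodular maximization [9]. We obtain exact optimality for softmax routing, with no assumption on how the router's scores relate to the rewards.

**Logit choice.** A softmax router is Luce's choice rule [10], and the value of a fixed set of proposals is a ratio of two sums. Linearizing such a ratio at its optimal value is Dinkelbach's method [11]. It underlies assortment optimization under logit demand [12], including the optimality of exchange algorithms [13]. That softmax has no traps among *deterministic* policies is thus classical, and our proof starts from the same linearization. Training uses randomized policies, so each agent faces a mixture of logit models, and optimizing a general mixture is NP-hard [14]. To our knowledge, the inequality for randomized policies, the resulting global convergence, and the converse characterization of Luce's rule are new.

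**Markov chains and polytopes.** Ragain and Ugander [15] define choice probabilities as stationary laws, with rates that depend on pairs of alternatives. In Theorem 4 each rate depends on one output only. The geometry behind that theorem is related to the correspondence between combinatorial cubes and hidden Minkowski matrices [16]. We give a direct proof.

## 3 Routed Systems, Training, and Traps

**Notation.** A *routed layer* has $K\ge2$ agents. Agent $i$ has a finite nonempty *menu* $\mathcal A_i$ of outputs, and the menus are disjoint. A *slate* $\mathbf a=(a_1,\dots,a_K)$ holds one output of each agent. Two slates are *neighbors* if they differ in exactly one output.

The router deploys $a_j$ with probability $p_j(\mathbf a)$. Throughout, all these probabilities are positive. The deployed output $a$ earns a reward $G\in[0,1]$ with mean $r(a)$, so the value of a slate is
$$
g(\mathbf a)=g_r(\mathbf a)=\sum_jp_j(\mathbf a)\,r(a_j).
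$$

The agents draw $A_i\sim\pi_i$ independently. Put $J(\pi)=\mathbb E\,g(\mathbf A)$ and $J^*=\max_{\mathbf a}g(\mathbf a)$. For $a\in\mathcal A_i$, let $Q_i(a)=\mathbb E\,g(a,A_{-i})$. The *unilateral gains* are
$$
\Gamma_i(\pi)=\max_{a\in\mathcal A_i}Q_i(a)-J(\pi),\qquad \Gamma(\pi)=\sum_i\Gamma_i(\pi).
$$
A policy with $\Gamma=0$ is an *equilibrium*. A *trap* is a slate $\mathbf o$ that is strictly better than each of its neighbors and has $g(\mathbf o)<J^*$. Its *depth* is $J^*-g(\mathbf o)$.

**Routers.** A router is *softmax* if there are weights $w(a)=e^{s(a)/\tau}>0$ with
$$
p_j(\mathbf a)=\frac{w(a_j)}{W(\mathbf a)},\qquad W(\mathbf a)=\sum_kw(a_k).
$$
The scores $s$ are arbitrary. We write
$$
\kappa=\max_i\max_{a,b\in\mathcal A_i}\frac{w(a)}{w(b)},\qquad C_\kappa=\kappa^2-\kappa+1 .
$$

An *anonymous* router reads the outputs and ignores their authors. Formally, it assigns to every $K$-element subset of a universe $\mathcal U$ a positive probability vector on that subset. Any disjoint menus in $\mathcal U$ then form a routed layer. An anonymous router is softmax if one weight function on $\mathcal U$ gives all its probabilities.

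**Layered systems.** A *layered system* has finitely many histories, arranged in layers. The first history is a random prompt. Each history has its own menus and router. The next history, or the reward after the last layer, is drawn from a law that depends only on the current history and the selected output. Unreachable histories are discarded. Now $J$ is the expected final reward and $J^*$ is its maximum. By backward induction, a central controller choosing whole slates cannot exceed $J^*$.

**Training.** Each agent has one logit $\theta(h,a)$ per history and output, and $\pi_i(a\mid h)\propto e^{\theta(h,a)}$. At step $t$ we draw $m\ge1$ on-policy rollouts, which may share a prompt, and set $\theta_{t+1}=\theta_t+\eta_tu_t$. For an output $a$ of agent $i$,
$$
u_t(h,a)=\frac1m\sum_{s=1}^m\mathbf 1_{\{\text{rollout } s\text{ visits }h\}}\big(\mathbf 1_{\{A_{i,s}=a\}}-\pi_i(a\mid h)\big)X_{i,s}.\tag{1}
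$$
Here $A_{i,s}$ and $X_{i,s}$ are the agent's output and training signal at $h$ in rollout $s$. We call this *gradient-correct training* if:

- the signals satisfy $|X_{i,s}|\le B$ for a constant $B$;
- $\mathbb E[u_t\mid\mathcal F_t]=\nabla J(\theta_t)$, where $\mathcal F_t$ is the past;
- the steps are deterministic and positive, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

This covers shared reward, $X=G$. With bounded outcome models, it also covers the gradient-correct retention, removal and hybrid signals of [1], and their centered updates.

**Example: two persuasive agents.** Agent 3 has a single output, with weight $10$ and reward $1$. Agents 1 and 2 each choose between a *loud* output (weight $100$, reward $1/2$) and a *quiet* one (weight $1$, reward $0$). The slate values are:

| Agents 1 and 2 | softmax | softmax with 20% uniform exploration |
|---|---|---|
| both loud | 0.524 | 0.552 |
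| one quiet | 0.541 | 0.532 |
| both quiet | 0.833 | 0.733 |

The best team leaves the answer to agent 3. Under softmax, the first agent to step aside already helps a little. With exploration it hurts, and the first row is a trap.

## 4 Global Convergence

**Theorem 1 (Global convergence characterizes softmax).**

*(a) In a layered system with softmax routers, gradient-correct training satisfies $J(\theta_t)\to J^*$ almost surely, from every initialization.*

*(b) Suppose an anonymous router on at least $K+2$ outputs is not softmax. Then there are menus, a reward and a number $\Delta>0$ with the following property. For every $B$, every step sequence as above and every $\delta>0$, there is a nonempty open set of initial logits from which every gradient-correct training satisfies*
$$
\mathbb P\big(J(\theta_t)\le J^*-\Delta\ \text{ for all }t\big)\ge1-\delta .
$$

Part (a) needs no regularization, forced exploration, uniqueness of the optimum, or lower bound on how often a history is visited. With shared reward, each agent sees only the history, its own output and $G$. It need not know the scores or which agent was selected. In part (b) the reward depends only on the deployed output, and only two agents have a choice to make.

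## 5 Unilateral Gains Bound the Optimality Gap

In a general team, $\Gamma$ can vanish while $J^*-J$ is close to one. Under softmax routing the first quantity controls the second.

**Theorem 2 (Team gradient domination).** *In a routed layer with a softmax router, for every reward and every policy $\pi$,*
$$
J^*-J(\pi)\le C_\kappa\,\Gamma(\pi).\tag{2}
$$
*In particular, every equilibrium, pure or mixed, is globally optimal. For every $\kappa>1$, the constant cannot be replaced by a number below $(\kappa^2+3)/4$, even for $K=2$.*

The proof assigns to each output a nonnegative *deficit* relative to an optimal slate. A deficit need not show up as a unilateral gain, because a poor output is useful when it displaces worse ones. We split the deficits into a visible part and a hidden part. The visible part costs at most $\Gamma$. A maximum principle shows that hidden deficits cannot sustain one another, and that they cost at most $\kappa(\kappa-1)\Gamma$.

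Inequality (2) does not refer to a parametrization or to the size of the menus. Consider one layer with a random prompt from a countable set, with $\kappa$ bounding the weight ratios at every prompt. Averaging (2) over prompts gives the same inequality, where $\Gamma_i$ is now the gain from optimally retraining agent $i$ while the others are frozen.

**Corollary 1 (Single-agent guarantees become team guarantees).** *In this setting the following hold.*

*(i) In each round, pick an agent $i$ uniformly at random and retrain it alone, gaining at least $\Gamma_i-\delta$. After $T$ rounds,*
$$
\mathbb E[J^*-J]\le e^{-T/(C_\kappa K)}+C_\kappa K\delta .
$$

*(ii) Let the agents have separate parameters $\theta_i$ of any form. Suppose $\nabla J$ is $\beta$-Lipschitz and $\Gamma_i\le\Lambda\|\nabla_{\theta_i}J\|+\delta$ for all $i$ and $\theta$. Run simultaneous stochastic gradient ascent with unbiased updates of total variance at most $\sigma^2$ and step $\min\{1/\beta,\,1/(\sigma\sqrt{\beta T})\}$. Then*
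$$
\frac1T\sum_{t<T}\mathbb E[J^*-J(\theta_t)]\le C_\kappa K\delta+C_\kappa\Lambda\sqrt K\Big(\frac{2\beta}T+3\sigma\sqrt{\frac\beta T}\Big)^{1/2}.
$$

By (i), $O(\kappa^2K\log(1/\varepsilon))$ sufficiently accurate single-agent runs produce a team that is $\varepsilon$-optimal in expectation. The hypothesis in (ii) is the single-agent condition of [4], imposed on each agent separately. Under it, the noise reductions studied in [1] improve a bound on the time to reach the global optimum.

## 6 Which Routers Create Traps

Traps are unchanged by increasing affine maps of the reward, so we may construct them from real-valued $r$. Call $r$ *flat at* $\mathbf o$ if $g_r$ vanishes at $\mathbf o$ and at all its neighbors.

**Lemma 1 (Local flatness must be global).** *If $r$ is flat at $\mathbf o$ and $g_r$ is not identically zero, then $\mathbf o$ is a trap for some reward with values in $[0,1]$.*

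A router without traps therefore satisfies exact algebraic identities. For anonymous routers these identities determine its form.

**Theorem 3 (Softmax is the only anonymous router without traps).** *If an anonymous router on at least $K+2$ outputs is not softmax, then it has a trap for some reward and some menus of sizes $2,2,1,\dots,1$.*

This applies whenever a third output can change the odds between two others. Smoothed majority voting is one example. Traps are defined by strict inequalities, so they survive small changes of the reward and the router.

A router that reads authorship has more freedom. In a *handoff router*, each output $a\in\mathcal A_i$ specifies rates $q(a,j)>0$ for $j\ne i$. Given a slate, a token moves from agent $i$ to agent $j$ at rate $q(a_i,j)$, and $p(\mathbf a)$ is the token's stationary law. Softmax is the case $q(a,j)=1/w(a)$.

**Theorem 4 (All routers without traps).** *Fix the menus. The following are equivalent:*

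*(i) no reward produces a trap;*

*(ii) the router is a handoff router;*

*(iii) for every reward, every local maximum of $\pi\mapsto J(\pi)$ is global.*

The failure of other routers can be quantified. Suppose the router reads each output through a type in a finite set $\mathcal X$, and permuting the types in a slate permutes the probabilities. Give each agent one output of each type. Fix a type $o$ and define
$$
w(x)=\frac{p_1(x,o,\dots,o)}{p_2(x,o,\dots,o)},\qquad\kappa=\frac{\max w}{\min w}.
$$

**Proposition 1 (Distance from softmax forces depth).** *Suppose that on some slate this router is at total variation distance $D>0$ from the softmax router with weights $w$. Then for every $\Delta<D/(2\kappa)$, some reward in $[0,1]$ has a trap of depth greater than $\Delta$.*

### 6.1 Uniform Exploration

The router of [1] is $p^\epsilon_j=(1-\epsilon)p_j+\epsilon/K$, with $p$ softmax. Consider one layer, and write $J^\epsilon$ for its objective and $J$ for the objective without exploration.

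**Proposition 2 (Exploration creates traps, and reweighting removes them).** *Let $0<\epsilon<1$.*

*(i) With three agents, there are scores and rewards for which $p^\epsilon$ has a trap of depth arbitrarily close to $1-\epsilon$.*

*(ii) Every equilibrium of $J^\epsilon$ is within $(C_\kappa+1)\epsilon$ of $\max J^\epsilon$.*

*(iii) Deploy $I\sim p^\epsilon$ and use the signal $X=G\,p_I/p^\epsilon_I$ in (1), with steps as in Section 3. Then from every initialization, almost surely,*
$$
\liminf_tJ^\epsilon(\theta_t)\ge\max J^\epsilon-\epsilon .
$$

Exploration is thus harmless when $\kappa^2\epsilon$ is small, and it can be costly when the router is confident. The signal in (iii) is biased for $\nabla J^\epsilon$. Yet in the limit it loses at most $\epsilon$, while every gradient-correct signal can lose almost $1-\epsilon$.

## 7 Conclusion

Whether gradient-correct training finds the best team depends on the router. Under softmax routing it does, and the optimality gap is bounded by what the agents could gain one at a time. Every other anonymous router admits a problem on which it fails.

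**Limitations.** Theorem 1(a) is asymptotic and tabular, and later layers see only the selected output. The rates for general parametrizations assume that each agent can be trained alone. The constant $\kappa$ is exponential in the range of $s/\tau$, and Theorem 2 shows that this dependence cannot be removed from (2). The negative results are worst-case over menus and rewards. For handoff routers other than softmax we exclude suboptimal local maxima, but we do not know whether suboptimal mixed equilibria can occur.

## A Proofs of Main Results

The proof of Theorem 1 uses Theorems 2 and 3, whose proofs do not depend on it.

### A.1 Proof of Theorem 1

We use the Robbins–Siegmund theorem [17]. If $Y_t,b_t,c_t\ge0$ are adapted and $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t+b_t-c_t$, then almost surely on $\{\sum b_t<\infty\}$ the sequence $Y_t$ has a finite limit and $\sum c_t<\infty$. Applied to partial sums, it shows that a nonnegative series converges almost surely on the event that the series of its conditional means does.

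**Part (a).** Fix a history $h$. Let $\mu_t$ be the probability of visiting it under $\theta_t$, and put $\alpha_t=\eta_t\mu_t$. Let $r_t(a)$ be the expected final reward under $\theta_t$ after $a$ is selected at $h$. For an output $a$ of agent $i$, let $\pi_t(a)$ be its probability. Let $\mathrm{Adv}_t(a)$ be $Q_i(a)-J$ in the single layer at $h$ with reward $r_t$. Gradient correctness and (1) give
$$
\mathbb E[u_t(h,a)\mid\mathcal F_t]=\mu_t\pi_t(a)\mathrm{Adv}_t(a),\qquad
\mathbb E\big[|u_t(h,a)|\,\big|\,\mathcal F_t\big]\le2B\mu_t\pi_t(a).\tag{3}
$$
Also $|u_t(h,a)|\le B$, and the sum of each agent's logits at $h$ is constant in $t$.

*Step 1: no output is abandoned.* We claim that almost surely on $\{\sum\alpha_t=\infty\}$, every output $a$ at $h$ satisfies
$$
\sum_t\alpha_t\pi_t(a)=\infty\qquad\text{and}\qquad\liminf_t\mathrm{Adv}_t(a)\le0.\tag{4}
$$
Conservation of the logit sum and boundedness of rarely updated logits are also used in [2, 5].

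Fix the agent. Let $Z_t=\sum_{a\in\mathcal A_i}e^{\theta_t(h,a)}$ and $Y_t(a)=e^{-\theta_t(h,a)}$, so that $Y_t(a)\pi_t(a)=1/Z_t$. The logit increments are uniformly bounded. Hence (3) and Taylor's formula give a constant $C$ with
$$
\mathbb E\big[|Y_{t+1}(a)-Y_t(a)|\,\big|\,\mathcal F_t\big]\le C\,\frac{\alpha_t}{Z_t},\tag{5}
$$
$$
\mathbb E\big[Y_{t+1}(a)-Y_t(a)\,\big|\,\mathcal F_t\big]\le\frac{\alpha_t}{Z_t}\big(C\eta_t-\mathrm{Adv}_t(a)\big).\tag{6}
$$

Let $S=\sum_t\alpha_t/Z_t$. If $S<\infty$, then by (5) every $Y_t(a)$ is bounded, so all the agent's logits are bounded below. Their sum is constant, so they are bounded above too. Then $Z_t$ is bounded and $\sum\alpha_t<\infty$. It therefore suffices to show that a failure of (4) implies $S<\infty$.

If $\sum\alpha_t\pi_t(a)<\infty$, then $\theta_t(h,a)$ converges by (3). Thus $1/Z_t=Y_t(a)\pi_t(a)$ is at most a constant times $\pi_t(a)$, and $S<\infty$.

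For the second assertion, apply Robbins–Siegmund with $b_t$ and $c_t$ the positive and negative parts of the right side of (6). If $\liminf\mathrm{Adv}_t(a)>0$, then eventually $b_t=0$ and $c_t$ is at least a positive constant times $\alpha_t/Z_t$. Again $S<\infty$.

*Step 2: every history is trained forever.* In the first layer, $\mu_t$ is a positive constant, so $\sum\alpha_t=\infty$. A later history $h'$ follows some pair $(h,a)$ with positive probability. Router probabilities are bounded below, so the probability of visiting $h'$ is at least a positive constant times $\mu_t\pi_t(a)$. By (4) and forward induction, $\sum\alpha_t=\infty$ almost surely at every history.

*Step 3: reduction to one layer.* We show by backward induction that the value of each history converges almost surely to its optimal value. Fix $h$. By the induction hypothesis $r_t\to r$, where $r(a)$ is the optimal continuation value of $a$. In the last layer this is immediate.

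From now on, $g$, $J$, $J^*$ and $Q_i$ refer to the single layer at $h$ with reward $r$, and $\theta_t$ denotes the logits at $h$. We must show that $J(\theta_t)\to J^*$. The logit gradient $\nabla J$ is bounded and Lipschitz, and
$$
\theta_{t+1}=\theta_t+\alpha_t\big(\nabla J(\theta_t)+o(1)\big)+M_{t+1}-M_t .
$$
Here $M_t$ is a martingale, bounded in $L^2$ because $\sum\eta_t^2<\infty$. Fix a sample path on which $M_t$ converges and the preceding almost sure statements hold. Put $z_t=\theta_t+M_\infty-M_t$. Then $z_t-\theta_t\to0$, and since $\alpha_t\to0$,
$$
z_{t+1}=z_t+\alpha_t\big(\nabla J(z_t)+o(1)\big),\qquad
J(z_{t+1})-J(z_t)=\alpha_t\big(\|\nabla J(z_t)\|^2+o(1)\big).\tag{7}
$$

*Step 4: the value converges and the gradient vanishes.* The coordinates of $\nabla J$ are $\pi_i(a)(Q_i(a)-J(\pi))$. They extend continuously to the compact set of all policies. Suppose they vanish at $\pi$. Then $\pi$ is an equilibrium of the layer whose menus are the supports of the $\pi_i$. By Theorem 2, $J(\pi)$ is the largest value of a supported slate. Therefore
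$$
g\text{ is constant on the support of }\pi.\tag{8}
$$
In particular, $J(\pi)$ lies in the finite set $\mathcal V$ of slate values.

The rest of this step is a standard argument in stochastic approximation [18]. If $J(z_t)$ did not converge, we could choose a nondegenerate closed interval, disjoint from $\mathcal V$, strictly between its lower and upper limits. By compactness, $\|\nabla J\|$ is bounded away from zero when $J$ lies in this interval. By (7), for large $t$ the value increases whenever it lies there, and its increments tend to zero. So it cannot cross the interval downward infinitely often, a contradiction. Let $v=\lim J(z_t)$.

Suppose $\|\nabla J(z_t)\|\ge\varepsilon>0$ infinitely often. By (7) and Lipschitz continuity, there is $c>0$ such that each late occurrence starts a stretch of steps with $\sum\alpha_s\ge c$ on which $\|\nabla J\|\ge\varepsilon/2$. Over this stretch $J$ gains at least $c\varepsilon^2/8$, contradicting convergence. Thus $\nabla J(z_t)\to0$. By (8), $g=v$ on the support of every limit point of the policies $\pi_t$.

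*Step 5: the limit is optimal.* Put $\ell(a)=w(a)(r(a)-v)$, so that
$$
g(\mathbf a)-v=\frac{\sum_i\ell(a_i)}{W(\mathbf a)} .
$$
At a limit point $\pi$, the numerator vanishes on every supported slate. Hence $\ell$ equals a constant $c_i$ on the support of $\pi_i$, and $\sum_ic_i=0$.

The bounded sequence $\sum_{a\in\mathcal A_i}\pi_t(a)\ell(a)$ has increments tending to zero, and its limit points lie in the finite set $\ell(\mathcal A_i)$. It therefore converges, so $c_i$ is the same at all limit points.

Suppose $v<J^*$. An optimal slate $\mathbf a^*$ has $\sum_i\ell(a_i^*)>0$, so $\ell(a_i^*)>c_i$ for some $i$. At every limit point,
$$
Q_i(a_i^*)-v=\mathbb E\,\frac{\ell(a_i^*)-c_i}{W(a_i^*,A_{-i})}\ge\frac{\ell(a_i^*)-c_i}{\max W}>0 .
$$
Thus $\liminf\mathrm{Adv}_t(a_i^*)>0$, contradicting (4). This completes the induction and proves (a).

**Part (b).** Take the trap $\mathbf o$ of Theorem 3, with menus $\{o_i,b_i\}$ for $i=1,2$. Put $\Delta=(J^*-g(\mathbf o))/2$ and
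$$
R_t=\frac{\pi_t(b_1)}{\pi_t(o_1)}+\frac{\pi_t(b_2)}{\pi_t(o_2)} .
$$
By continuity there is $c>0$ such that $R_t\le c$ implies $J\le J^*-\Delta$ and $Q_i(b_i)<Q_i(o_i)$ for $i=1,2$.

While $R_t\le c$, the increment $\xi$ of $\theta(b_i)-\theta(o_i)$ has nonpositive conditional mean, and $|\xi|\le2B\eta_t$. Hoeffding's lemma gives $\mathbb E[e^\xi\mid\mathcal F_t]\le e^{2B^2\eta_t^2}$. So $R_t\exp(-2B^2\sum_{s<t}\eta_s^2)$, stopped when $R_t$ first exceeds $c$, is a nonnegative supermartingale. The maximal inequality yields
$$
\mathbb P\Big(\sup_tR_t>c\Big)\le\frac{R_0}c\exp\Big(2B^2\sum_t\eta_t^2\Big).
$$
This is below $\delta$ on a nonempty open set of initial logits. ∎

### A.2 Proof of Theorem 2

Fix an optimal slate $\mathbf a^*$ and write $w_i^*=w(a_i^*)$. Let $\underline w_i$ be the least weight in $\mathcal A_i$, and let $\underline W=\sum_i\underline w_i$. All weights in $\mathcal A_i$ lie in $[\underline w_i,\kappa\underline w_i]$. For a function $f$ on outputs, put
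$$
Sf=\sum_jf(A_j),\qquad S_{-i}f=\sum_{j\ne i}f(A_j).
$$
Write $W=Sw$ and $W_{-i}=S_{-i}w$.

*Step 1: deficits.* For $a\in\mathcal A_i$ define
$$
d(a)=w_i^*\big(r(a_i^*)-J^*\big)-w(a)\big(r(a)-J^*\big).
$$
Since $\sum_iw_i^*(r(a_i^*)-J^*)=0$, every slate satisfies
$$
J^*-g(\mathbf a)=\frac{\sum_id(a_i)}{W(\mathbf a)}.\tag{9}
$$
We have $d(a_i^*)=0$. Applying (9) to the neighbors of $\mathbf a^*$ gives $d\ge0$.

*Step 2: the visible part.* For $a\in\mathcal A_i$ define
$$
\lambda(a)=\mathbb E\frac1{W_{-i}+w(a)},\qquad
(Tf)(a)=\frac{(w(a)-w_i^*)_+}{\lambda(a)}\;\mathbb E\frac{S_{-i}f}{(W_{-i}+w_i^*)(W_{-i}+w(a))}.
$$
The operator $T$ is linear and preserves nonnegativity. By (9),
$$
Q_i(a_i^*)-Q_i(a)=\mathbb E\Big[\frac{d(a)+S_{-i}d}{W_{-i}+w(a)}-\frac{S_{-i}d}{W_{-i}+w_i^*}\Big]\ge\lambda(a)\big(d(a)-Td(a)\big).
$$
Equality holds if $w(a)\ge w_i^*$. Otherwise we have dropped a nonnegative term.

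Split $d=f+e$, where $f=(d-Td)_+$ and $e=\min\{d,Td\}$. Both parts are nonnegative. The last display gives $\lambda(a)f(a)\le\max_bQ_i(b)-Q_i(a)$. By independence of the outputs,
$$
\mathbb E\frac{Sf}W=\sum_i\mathbb E\big[\lambda(A_i)f(A_i)\big]\le\Gamma.\tag{10}
$$

*Step 3: the visible part hides little.* For every $a\in\mathcal A_i$,
$$
\Big(\frac1{W_{-i}+w_i^*}-\frac1{W_{-i}+w(a)}\Big)_+
\le\frac{(\kappa-1)\underline w_i}{(W_{-i}+\underline w_i)(W_{-i}+\kappa\underline w_i)}
\le\frac{(\kappa-1)\underline w_i}{\underline W\;W}.
$$
Multiply by $S_{-i}f$, use $0\le S_{-i}f\le Sf$, and take expectations. By (10),
$$
\lambda(a)\,Tf(a)\le(\kappa-1)\frac{\underline w_i}{\underline W}\,\Gamma .
$$
Since $\lambda(a)\ge1/(\kappa\underline W)$, we obtain
$$
Tf(a)\le\kappa(\kappa-1)\,\underline w_i\,\Gamma.\tag{11}
$$

*Step 4: a maximum principle.* Let $\rho$ be the maximum of $e/w$ over the outputs of all agents, attained at $a\in\mathcal A_i$. Then $S_{-i}e\le\rho W_{-i}$, so $Te(a)\le\rho\,(w(a)-w_i^*)_+$. Since $e\le Td=Tf+Te$,
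$$
Tf(a)\ge\rho\,w(a)-\rho\,(w(a)-w_i^*)_+=\rho\min\{w(a),w_i^*\}\ge\rho\,\underline w_i .
$$
By (11), $\rho\le\kappa(\kappa-1)\Gamma$. Now (9) and (10) give
$$
J^*-J=\mathbb E\frac{Sf}W+\mathbb E\frac{Se}W\le\Gamma+\rho\le C_\kappa\Gamma .
$$

*Step 5: sharpness.* Give each of two agents outputs $o,b,c$ with weights $1,\kappa,1$ and rewards $1,\,1-x,\,0$. Then $J^*=1$. Let each agent play $c$ with probability $\mu$ and $b$ otherwise. The conditional losses $L=1-Q_i$ are
$$
L(o)=(1-\mu)\frac{\kappa x}{\kappa+1}+\frac\mu2,\qquad
L(b)=(1-\mu)x+\mu\frac{\kappa x+1}{\kappa+1},\qquad
L(c)=L(o)+\frac{1-\mu}{\kappa+1}+\frac\mu2 .
$$
The choice $x=\mu(\kappa-1)/(2+2\mu(\kappa-1))$ gives $L(b)=L(o)$. Hence $\Gamma=2\mu(L(c)-L(o))$ and $J^*-J=L(o)+\Gamma/2$. As $\mu\to0$,
$$
\Gamma\sim\frac{2\mu}{\kappa+1},\qquad L(o)\sim\frac{\mu(\kappa^2+1)}{2(\kappa+1)},
$$
so $(J^*-J)/\Gamma\to(\kappa^2+3)/4$. ∎

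### A.3 Proof of Corollary 1

(i) By (2), one round gains at least $\Gamma/K-\delta\ge(J^*-J)/(C_\kappa K)-\delta$ in conditional expectation. Iterate this, starting from a gap of at most one.

(ii) We use the standard estimate of [19]. For a step $\eta\le1/\beta$, smoothness gives
$$
\mathbb E J(\theta_{t+1})\ge\mathbb EJ(\theta_t)+\frac\eta2\,\mathbb E\|\nabla J(\theta_t)\|^2-\frac{\beta\eta^2\sigma^2}2 .
$$
Since $0\le J\le1$, the average of $\mathbb E\|\nabla J(\theta_t)\|^2$ over $t<T$ is at most
$$
\frac2{\eta T}+\beta\eta\sigma^2\le\frac{2\beta}T+3\sigma\sqrt{\frac\beta T}.
$$
Combine this with (2), the bound $\Gamma\le\Lambda\sqrt K\|\nabla J\|+K\delta$, and Jensen's inequality. ∎

### A.4 Proof of Lemma 1

Replacing $r$ by $-r$ if necessary, assume $g_r(\mathbf b)>0$ for some slate $\mathbf b$. Subtract $g_r(\mathbf b)/2$ from the reward of every output outside $\mathbf o$. The value of $\mathbf o$ stays zero. Every neighbor now has negative value, because router probabilities are positive, and $\mathbf b$ still has positive value. So $\mathbf o$ is a trap. An increasing affine map puts the reward in $[0,1]$. ∎

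### A.5 Proof of Theorem 3

Assume that menus of sizes $2,2,1,\dots,1$ never produce a trap. We show that the router is softmax.

*Step 1: a linear relation.* Fix a set $Z$ of $K-2$ outputs. For distinct $a,b\notin Z$, let $P_{ab}$ be the router's probability vector on $Z\cup\{a,b\}$, extended by zero. Take distinct $a,a',b,b'\notin Z$. Use the menus $\{a,a'\}$ and $\{b,b'\}$, together with the singletons of $Z$.

If $P_{a'b'}$ were outside the span of $P_{ab},P_{ab'},P_{a'b}$, some $r$ would be orthogonal to these three vectors and not to the fourth. Lemma 1 would then give a trap. So there is a nontrivial relation
$$
\lambda_{ab}P_{ab}+\lambda_{ab'}P_{ab'}+\lambda_{a'b}P_{a'b}+\lambda_{a'b'}P_{a'b'}=0.\tag{12}
$$
Each of $a,a',b,b'$ has a positive entry in exactly two of these vectors. Hence no coefficient vanishes, and after scaling each vector by the absolute value of its coefficient, those two entries agree.

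Let $x(a,b)=\log(P_{ab}(a)/P_{ab}(b))$. It follows that $x$ sums to zero around the cycle $a,b,a',b'$.

*Step 2: weights for a fixed $Z$.* Put $y(a,b,c)=x(a,b)+x(b,c)+x(c,a)$, an alternating function. Step 1, applied to a cycle $a,b,c,d$, gives $y(a,b,c)+y(a,c,d)=0$, that is, $y(a,c,d)=y(a,c,b)$. So $y$ is unchanged when any one argument is replaced by a fresh output. There are at least four outputs outside $Z$, and therefore
$$
y(a,b,c)=y(a,b,d)=y(a,c,d)=y(a,c,b)=-y(a,b,c).
$$
Thus $y=0$, and there are positive weights $w_Z$ with $e^{x(a,b)}=w_Z(a)/w_Z(b)$. This proves the theorem for $K=2$.

Let $K\ge3$. Rescale $P_{ab}$ so that its entries at $a$ and $b$ are $w_Z(a)$ and $w_Z(b)$. Call its entry at $z\in Z$ then $\phi_z(a,b)$. For the rescaled vectors, the coefficients in (12) must be proportional to $(1,-1,-1,1)$. Hence
$$
\phi_z(a,b)+\phi_z(a',b')=\phi_z(a,b')+\phi_z(a',b).\tag{13}
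$$

*Step 3: changing one element of $Z$.* Fix a set $Y$ of $K-3$ outputs, an output $c\notin Y$, and a set $F$ of four further outputs. Take $Z=Y\cup\{c\}$ and write $u_a=w_Z(a)$.

By (13), the number $f_a=\frac12(\phi_c(a,b)+\phi_c(a,d)-\phi_c(b,d))$ does not depend on the choice of distinct $b,d\in F\setminus\{a\}$. So $\phi_c(a,b)=f_a+f_b>0$ for distinct $a,b\in F$.

Now fix $d\in F$. Let $Z'=Y\cup\{d\}$, and put $v_a=1/(f_a+f_d)$ for $a\in F\setminus\{d\}$. On $Y\cup\{a,d,c\}$, the probabilities of $a,d,c$ are proportional to $u_a,\,u_d,\,f_a+f_d$. Normalize $w_{Z'}(c)=1$, and let $\phi_d$ refer to $Z'$. Then
$$
w_{Z'}(a)=u_av_a,\qquad\phi_d(a,c)=u_dv_a .
$$

On $Y\cup\{a,b,d\}$, with $a,b,d\in F$, the odds of $a$ to $b$ are therefore $u_a(f_b+f_d):u_b(f_a+f_d)$. This holds for every ordering of the triple, so its three probabilities are proportional to
$$
u_a(f_b+f_d),\qquad u_b(f_a+f_d),\qquad u_d(f_a+f_b).\tag{14}
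$$
Multiplying by $v_av_b$ gives
$$
\phi_d(a,b)=u_d(f_a+f_b)v_av_b=u_d\,(v_a+v_b-2f_dv_av_b).
$$

Apply (13) for $Z'$, with $\{a,a',b\}=F\setminus\{d\}$ and $b'=c$. It reduces to
$$
f_d\,v_b\,(v_a-v_{a'})=0 .
$$
So whenever $f_d\ne0$, the function $f$ is constant on $F\setminus\{d\}$. At most one value of $f$ is zero, because all pairwise sums are positive. Using two different $d$ with $f_d\ne0$, we conclude that $f$ is constant on $F$. By (14), the odds of $a$ to $b$ on $Y\cup\{a,b,d\}$ equal $u_a/u_b$, their odds on $Y\cup\{a,b,c\}$.

*Step 4: conclusion.* Since $|\mathcal U|\ge K+2$, Step 3 applies to every $Y$ and all distinct $a,b,c,d\notin Y$. Exchanging elements one at a time shows that the odds of $a$ to $b$ are the same on every slate containing both. Any three outputs share a slate, so these odds are multiplicative. Let $w(a)$ be the odds of $a$ to a fixed output, which gets weight one. The router is softmax with weights $w$. ∎

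### A.6 Proof of Theorem 4

*(i) implies (ii).* Let $\mathcal L$ be the space of real $r$ with $g_r\equiv0$. Fix a slate $\mathbf b$ and values $r(b_1),\dots,r(b_K)$ orthogonal to $p(\mathbf b)$. They extend uniquely to an $r$ that is flat at $\mathbf b$, because each remaining output appears in exactly one neighbor. By Lemma 1 this extension lies in $\mathcal L$. So restriction to $\mathbf b$ is an isomorphism from $\mathcal L$ onto $p(\mathbf b)^\perp$, and $\dim\mathcal L=K-1$.

Fix an agent $j$. Choose $\mathbf b$ to minimize $p_j$, with minimum $v>0$, and let $\chi$ be the indicator of $\mathcal A_j$. Let $r^j\in\mathcal L$ agree with $v-\chi$ on $\mathbf b$. Then $y=r^j+\chi-v$ vanishes on $\mathbf b$, and $g_y=p_j-v\ge0$. Evaluating at the neighbors of $\mathbf b$ gives $y\ge0$. Hence $r^j\ge v>0$ outside $\mathcal A_j$.

By dimension there is a relation $\sum_jc_jr^j=0$ in which $S=\{j:c_j>0\}$ is nonempty. Suppose $S$ omits some agent, and consider
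$$
x=\sum_{j\in S}c_jr^j=\sum_{j\notin S}|c_j|\,r^j .
$$
The first expression is positive on the menus of agents outside $S$. The second is nonnegative on the menus of agents in $S$. So $g_x>0$, contradicting $x\in\mathcal L$. Thus every $c_j$ is positive.

Put $q(a,j)=c_jr^j(a)$. On any slate, the matrix $(q(a_i,j))_{i,j}$ has positive off-diagonal entries and zero row sums, so it generates an irreducible chain. Moreover $\sum_ip_i(\mathbf a)q(a_i,j)=c_jg_{r^j}(\mathbf a)=0$. So $p(\mathbf a)$ is its stationary law.

*(ii) implies (iii).* Let $\pi$ be a local maximum, and restrict $J$ to the policies supported within the supports of $\pi$. In affine coordinates for each agent, this polynomial is affine in every coordinate, hence harmonic. It has an interior local maximum, so it is constant. Thus $g=J(\pi)$ on all supported slates. Fix one such slate $\mathbf b$.

For $a\in\mathcal A_i$, set $q(a,i)=-\sum_{j\ne i}q(a,j)$. The range of the generator at $\mathbf b$ is $p(\mathbf b)^\perp$. So there is $\nu\in\mathbb R^K$ for which
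$$
y(a)=r(a)-g(\mathbf b)+\sum_jq(a,j)\nu_j
$$
vanishes on $\mathbf b$. By stationarity, $g_y=g-g(\mathbf b)$ on every slate. The supported neighbors of $\mathbf b$ then show that $y$ vanishes on every supported output. For any $a\in\mathcal A_i$, local maximality gives
$$
0\ge Q_i(a)-J(\pi)=y(a)\,\mathbb E\,p_i(a,A_{-i}).
$$
Hence $y\le0$, and so $g\le g(\mathbf b)=J(\pi)$ everywhere.

*(iii) implies (i).* Near a trap $\mathbf o$, each $o_i$ is a strict best response. Moving the agents to $o_i$ one at a time cannot lower $J$. So a trap is a local maximum that is not global. ∎

### A.7 Proof of Proposition 1

Choose $c\in[-1,1]^K$ with $\sum_ic_i=0$. Give agent $i$'s output of type $x$ the reward
$$
\frac12+\frac{c_i\min w}{2\,w(x)}\in[0,1].
$$
By symmetry $w(o)=1$. On $\mathbf o=(o,\dots,o)$ and on each of its neighbors, $p_i/w(a_i)$ does not depend on $i$. These slates therefore have value $1/2$.

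Let $\mathbf b$ be the slate in the statement. Put $z_i=p_i(\mathbf b)/w(b_i)$, and let $z$ be a median of the $z_i$. Take $c_i=1$ on the $\lfloor K/2\rfloor$ largest, $c_i=-1$ on the $\lfloor K/2\rfloor$ smallest, and $c_i=0$ on any remaining index. Then
$$
g(\mathbf b)-\frac12=\frac{\min w}2\sum_i|z_i-z|\ge\frac1{2\kappa}\sum_i|p_i(\mathbf b)-z\,w(b_i)| .
$$
Normalizing $(z\,w(b_i))_i$ to a probability vector at most doubles its $\ell^1$ distance from $p(\mathbf b)$. So the last sum is at least $D$.

Finally, replace the reward by its convex combination with the indicator of the outputs in $\mathbf o$, giving the indicator a small positive weight. This makes $\mathbf o$ strictly better than its neighbors, and the depth changes by an arbitrarily small amount. ∎

### A.8 Proof of Proposition 2

(i) Give agent 3 one output, with weight $M$ and reward $1$. Give each of agents 1 and 2 a loud output (weight $M^2$, reward $x\in(0,1)$) and a quiet output (weight $1$, reward $0$).

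The softmax value lies in $[x,x+1/M]$ when both are loud. It is at most $x+1/M$ when one is quiet, and it equals $M/(M+2)$ when both are quiet. Under $p^\epsilon$, the first agent to turn quiet changes the value by at most $1/M-\epsilon x/3$, which is negative for $M>3/(\epsilon x)$. Both turning quiet gains at least
$$
(1-\epsilon)\Big(\frac M{M+2}-x-\frac1M\Big)-\frac{2\epsilon x}3 .
$$
This approaches $1-\epsilon$ as $M\to\infty$ and then $x\to0$. The proof of Theorem 1(b) applies to this trap, with any $\Delta$ below its depth.

(ii) At an equilibrium of $J^\epsilon$, every $a\in\mathcal A_i$ satisfies
$$
(1-\epsilon)\big(Q_i(a)-J\big)+\frac\epsilon K\big(r(a)-\mathbb E\,r(A_i)\big)\le0 .
$$
Hence $(1-\epsilon)\Gamma\le\epsilon$. By Theorem 2,
$$
\max J^\epsilon-J^\epsilon\le(1-\epsilon)(J^*-J)+\epsilon\le(C_\kappa+1)\epsilon .
$$

(iii) The signal is bounded by $1/(1-\epsilon)$, and $\mathbb E[X\mid\mathbf A]=\sum_jp_j(\mathbf A)r(A_j)$. It is therefore gradient-correct for $J$, and Theorem 1(a) gives $J(\theta_t)\to J^*$. The claim follows from $J^\epsilon\ge(1-\epsilon)J$ and $\max J^\epsilon\le(1-\epsilon)J^*+\epsilon$. ∎
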